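\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Fourier minimization and time series imputation at linear sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Missing values in a time series of length $N$ can be filled in by minimizing the $L^1$ norm of the Fourier transform. Burstein, Iosevich, Mayeli and Nathan (\cite{BIMN25}) bounded the error of this method when a random proportion $p=O(1/\log N)$ of the values is missing and the spectrum is concentrated on $s=O(N/(\log N\log\log N))$ frequencies. We extend their theorem to all $s\le cN$ and all $p$ bounded away from $1$, simultaneously for all signals and all sets of frequencies, and without assuming that the losses are independent. The algorithm acquires one more convex constraint, a bound on the amplitude. The mean square error acquires one more term, of relative size $p^{cN/s}+(\log N)^{20}/N$. We show that no method of imputation can improve the exponent $N/s$ by more than a constant factor, and that the estimate fails without the amplitude constraint. The main step is a sharp form of Talagrand's inequality in which $\log N\log\log N$ is replaced by the logarithm of the crest factor.
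\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and main results}

Let $f:\Z_N\to\CC$ be a time series whose values on a random set $M\subset\Z_N$ have been lost. The method studied in \cite{BIMN25} replaces $f$ by a function $g$ which is close to $f$ on $M^c$ and for which $\|\wh g\|_1$ is as small as possible. The guarantee proved there requires $\wh f$ to be concentrated on a proportion of the frequencies that tends to zero as $N$ grows. Such a restriction is unavoidable if one insists on exact recovery. In imputation, however, the quantity of interest is the average error over $M$. We show that this error remains exponentially small in $N/s$ until the number $s$ of frequencies reaches a fixed proportion of $N$.

Our main result is Theorem \ref{thm:main}, and Theorem \ref{thm:lower} is the matching lower bound. Most of the work goes into the sampling inequality of Theorem \ref{thm:sampling}.

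\subsection{Notation and conventions}

We take $N\ge3$ and set
$$\chi(y)=e^{2\pi iy/N},\qquad \wh f(\xi)=N^{-\frac12}\sum_{x\in\Z_N}f(x)\chi(-x\xi).$$
The norms $\|\cdot\|_q$ and $\|\cdot\|_{L^q(A)}$, the inner product and convolution refer to counting measure, while $\mu$ is the uniform probability measure on $\Z_N$. It is convenient to write
$$\wt f=N^{\frac12}\wh f,\qquad W^\sharp(x)=\int W(\xi)\chi(x\xi)\,d\mu(\xi).$$
Then $\|\wt f\|_{L^2(\mu)}=\|f\|_2$ and $(W\wt f\,)^\sharp=W^\sharp*f$.

Throughout, $p_0<1$ is fixed, $0<p\le p_0$, and
$$L=\log N,\qquad \tau=\log(1/p).$$
The positive constants $c,C$ may depend on $p_0$, and on $\eta$ where that parameter appears, but on nothing else.

\subsection{$L^1$-minimization beyond the range of exact recovery}

We use the terminology of \cite{BIMN25}.

\begin{definition}
A random set $M$ is \emph{generic} with density $p$ if it contains each point independently with probability $p$. The function $\wh f$ is \emph{$\epsilon$-concentrated} on $S$ if $\|\wh f\|_{L^1(S^c)}\le\frac\epsilon N\|\wh f\|_1$.
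\end{definition}

The result that we shall improve is the following.

\begin{theorem}[\cite{BIMN25}]\label{thm:old}
There are constants $\gamma_0\in(0,1)$ and $C_T$ with the following property. Let $M$ be generic with density at most $\gamma_0/\log N$, and let $g$ minimize $\|\wh u\|_1$ subject to
\begin{equation}\label{eq:fit}
\|u-f\|_{L^1(M^c)}\le\delta N^{-1}\|f\|_{L^1(M^c)}.
\end{equation}
If $\wh f$ is $\epsilon$-concentrated on a set $S$ with $|S|<N/(16C_T^2\log N\log\log N)$, then with probability $1-o_N(1)$,
$$\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|\le(4\epsilon+5\delta)\|f\|_{L^1(\mu)}.$$
\end{theorem}

We need less than independence from the set of missing values.

\begin{definition}
A random set $M$ is \emph{$p$-spread} if $\Pr(A\subset M)\le p^{|A|}$ for every $A\subset\Z_N$.
\end{definition}

Generic sets and uniformly chosen sets of $\lfloor pN\rfloor$ points are $p$-spread. So is the outcome of any process in which each value is lost with conditional probability at most $p$ given the earlier losses.

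\begin{theorem}\label{thm:main}
There are $c,C>0$ with the following property. Let $M$ be $p$-spread, let $1\le s\le cN$, and put
\begin{equation}\label{eq:t}
t=\max\left\{Np^{cN/s},\ (\log N)^{20}\right\}.
\end{equation}
With probability at least $1-p^{ct}$, the following holds simultaneously for all $f$, all $B\ge\|f\|_\infty$ and all $\epsilon,\delta\ge0$. Suppose that $\wh f$ is $\epsilon$-concentrated on a set of at most $s$ frequencies, and let $g$ minimize $\|\wh u\|_1$ subject to \eqref{eq:fit} and $\|u\|_\infty\le B$. If $M\neq\emptyset$, then
\begin{equation}\label{eq:main}
\Big(\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|^2\Big)^{\frac12}
\le C\,\frac{\epsilon\sqrt{N/s}+\delta}{\sqrt{|M|}}\,\|f\|_{L^1(\mu)}+CB\sqrt{\frac t{|M|}}.
\end{equation}
\end{theorem}

\begin{remark}
The left side of \eqref{eq:main} dominates the mean absolute error. Take $M$ generic with density $\gamma_0/\log N$, as in Theorem \ref{thm:old}, and take $s=\rho N$ for a fixed $\rho\le c/2$. With probability $1-o_N(1)$, the right side is at most
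$$C\sqrt{\frac{\log N}{\rho N}}\,(\epsilon+\delta)\|f\|_{L^1(\mu)}+CB(\log N)^{-\frac c{4\rho}}.$$
If instead half of the values are missing, the second term is $CB\,2^{-c/(4\rho)}$, however long the series is.
\end{remark}

Theorem \ref{thm:main} is a special case of an estimate which does not refer to a particular algorithm.

\begin{theorem}\label{thm:general}
Let $M,s,t$ be as in Theorem \ref{thm:main}. With probability at least $1-p^{ct}$, for all $f,g$ with $\|\wh g\|_1\le\|\wh f\|_1$ and all $S$ with $|S|\le s$, the difference $h=f-g$ satisfies
\begin{equation}\label{eq:general}
\|h\|_2\le C\Big(s^{-\frac12}\|\wh f\|_{L^1(S^c)}+\|h\|_{L^2(M^c)}+\max_{|E|\le t}\|h\|_{L^2(E)}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{thm:general} applies to the unconstrained minimizer of Theorem \ref{thm:old}. It says that if the error is not accounted for by the spectral tail and the noise, then a fixed share of its energy lies on $t$ points. The amplitude constraint limits the energy that $t$ points can carry. By H\"older's inequality, a bound in $L^q(\mu)$ for a fixed $q>2$ serves the same purpose. Noisy observations are covered as well, whenever the fitting constraint is wide enough to admit $f$.
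\end{remark}

\begin{remark}\label{rem:small}
Nothing is lost in the range of Theorem \ref{thm:old}. If $M$ is generic and $s$ is at most a small multiple of $N/(\log N\log\log N)$, the last terms of \eqref{eq:main} and \eqref{eq:general} can be deleted. This case is known: it follows by using \cite[Theorem 1.1]{BIK26b} in place of Theorem \ref{thm:sampling} in Subsection \ref{sub:general}. We do not claim that the floor $(\log N)^{20}$ in \eqref{eq:t} is needed for larger $s$.
\end{remark}

The exponential term in \eqref{eq:t}, on the other hand, is needed for every $N$ and every method.

\begin{theorem}\label{thm:lower}
For every $A\ge1$ there is $A'\ge2$ with the following property. Let $M$ be generic with density $p$, let $1\le s\le N$ be an integer, and put $b=\lceil A'N/s\rceil$. With probability at least $1-\exp(-\frac18\lfloor N/b\rfloor p^b)$, there are a function $f$ vanishing on $M^c$ and a set $S$ with $|S|\le s$ such that
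$$\|f\|_\infty\le1,\qquad \|f\|_2^2\ge\tfrac18Np^b,\qquad s^{-\frac12}\|\wh f\|_{L^1(S^c)}\le A^{-1}\|f\|_2.$$
\end{theorem}

The signals $f$ and $-f$ produce the same observations, so any method makes an error of at least $\|f\|_2$ on one of them. Therefore a uniform guarantee of the form
$$\|f-g\|_2\le\tfrac A2s^{-\frac12}\|\wh f\|_{L^1(S^c)}+\Delta\qquad(\|f\|_\infty\le1)$$
forces $\Delta^2\ge Np^b/32$. The probability in Theorem \ref{thm:lower} tends to $1$ once $s$ exceeds a large multiple of $N\tau/\log N$. From there up to $s=cN$, the best possible value of $\Delta^2/N$ is thus $p^{\Theta(N/s)}$, up to constant factors, and a convex program attains it.

Theorem \ref{thm:old} rests on Talagrand's inequality (\cite{Talagrand98}). Our results rest on the following sampling inequality.

\begin{theorem}\label{thm:sampling}
For every $\eta>0$ there are $c>0$ and $K_0\ge1$, depending only on $\eta$ and $p_0$, with the following property. Let $M$ be $p$-spread, let $(\log N)^{20}\le t\le N/K_0$, and put
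$$k=\max\Big\{1,\ \frac{\log(N/t)}{\log(1/p)}\Big\}.$$
With probability at least $1-p^{ct}$, every $z:\Z_N\to\CC$ with $\|z\|_2\le1$ and $\|\wh z\|_1^2\le cN/k$ satisfies
$$\sum_{x\in M,\ |z(x)|^2\le1/t}|z(x)|^2\le\sqrt p+\eta.$$
\end{theorem}

To compare this with Talagrand's inequality, let $\operatorname{cr}(h)=\|h\|_\infty/\|h\|_{L^2(\mu)}$ be the crest factor of $h\ne0$. It always lies between $1$ and $\sqrt N$.

\begin{theorem}\label{thm:crest}Let $M$ be $p$-spread. With probability $1-o_N(1)$, every nonzero $h$ supported in $M$ with $\operatorname{cr}(h)\le\sqrt N/(\log N)^{10}$ satisfies
\begin{equation}\label{eq:crest}
\|\wh h\|_{L^2(\mu)}\le C\Big(1+\frac{\log\operatorname{cr}(h)}{\log(1/p)}\Big)^{\frac12}\|\wh h\|_{L^1(\mu)}.
\end{equation}
\end{theorem}

The factor in Talagrand's inequality is $(\log N\log\log N)^{1/2}$. The factor in \eqref{eq:crest} has the correct order. Indeed, the function in Theorem \ref{thm:lower} with $A=1$ satisfies $\operatorname{cr}(f)^2\le8p^{-b}$ and $\|\wh f\|_{L^2(\mu)}\ge\frac12\sqrt{N/s}\,\|\wh f\|_{L^1(\mu)}$.

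\subsubsection{Connections with earlier work on signal recovery}

For one signal fixed in advance, Cand\`es, Romberg and Tao (\cite{CRT06}) proved exact recovery from $Cs\log N$ random samples, which permits $s$ of order $N/\log N$. Guarantees that hold for all signals at once come from norm comparisons, as in \cite{Talagrand98,GMPT08}, or from restricted isometry estimates, as in \cite{RV08,HR17}. The strongest of these known to us are due to Burstein, Iosevich and Krause (\cite{BIK26b,BIK26c}). They require $Cs\log(2s)\log(2eN/s)$ samples, and so permit $s$ of order $N/(\log N\log\log N)$ when a fixed proportion of the values is missing.

Linear sparsity is known under additional hypotheses. If $|M|\le N^{1-\alpha}$, it follows from Bourgain's $\Lambda(q)$ theorem (\cite{Bourgain89}; see also \cite{BIK26a}). Chen, Zhang, Ji, Dong and Liu (\cite{Chen26}) obtained it for any fixed $p$ when $S$ is itself uniformly random. In Theorem \ref{thm:main}, the set $S$ is arbitrary and may depend on $M$. An additive error term governed by a bound on the amplitude appears in the work of Cohen, Davenport and Leviatan (\cite{CDL13}) on least squares in a known subspace.

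The proof of Theorem \ref{thm:sampling} has two stages. The second is the greedy approximation of \cite{BIK26a}, in which a single potential pays for the corrections at all scales. The cost of this method is the number of corrections multiplied by the information needed to locate each of them, and these account for the two logarithms in \cite{BIK26b}. Our contribution is the first stage. It places almost all of the energy of $z$ in sets that are cheap to describe and not much larger than the level sets of $z$, so that the corrections can be located at little cost.

The first stage also uses familiar ideas. Splitting the coefficients by size and bootstrapping goes back to \cite{Bourgain89}, and random sparsification is Maurey's empirical method. Small describable supersets are the theme of the container method (\cite{BMS15,ST15}) and of work on random Cayley graphs (\cite{Green05,AP25}).

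\subsection{An example}

The amplitude constraint in Theorem \ref{thm:main} cannot be dropped, even for bounded and exactly sparse signals.

\begin{theorem}\label{thm:example}
Let $s$ be a sufficiently large divisor of $N$, and let $M$ be generic with density $p$. With probability at least $1-\exp(-sp^{N/s})$, there is a function $f$ with $|\supp\wh f|=s$ and $\|f\|_\infty\le C$ such that every minimizer $g$ of $\|\wh u\|_1$ subject to \eqref{eq:fit} alone satisfies $\|f-g\|_{L^2(\mu)}\ge\frac14$.
\end{theorem}

Fix $p$ and a large integer $N/s$, take $\delta=0$, and let $N\to\infty$. On this signal the unconstrained minimizer has error at least $\frac14$ in $L^2(\mu)$. The constrained minimizer, with $B=C$, has error at most $C'p^{cN/(2s)}$.

\section{Proofs of theorems}

\subsection{Proof of Theorem \ref{thm:main}}

The function $f$ satisfies both constraints, so $\|\wh g\|_1\le\|\wh f\|_1$ and \eqref{eq:general} applies. The three terms on its right side are controlled by
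$$\|\wh f\|_{L^1(S^c)}\le\frac\epsilon N\|\wh f\|_1\le\epsilon\sqrt N\,\|f\|_{L^1(\mu)},$$
$$\|h\|_{L^2(M^c)}\le\|h\|_{L^1(M^c)}\le\delta\|f\|_{L^1(\mu)},\qquad \|h\|_{L^2(E)}\le2B\sqrt t.$$
Dividing by $\sqrt{|M|}$ gives \eqref{eq:main}.

\subsection{Proof of Theorem \ref{thm:general}}\label{sub:general}

Let $c_0$ and $K_0$ be the constants of Theorem \ref{thm:sampling} for $\eta=\frac12(1-\sqrt{p_0})$, and take $c=c_0/16$. If $t>N/K_0$, then $\max_{|E|\le t}\|h\|_{L^2(E)}^2\ge\|h\|_2^2/(2K_0)$ and there is nothing to prove. Otherwise we work on the event of Theorem \ref{thm:sampling}. By \eqref{eq:t} and $s\le cN$, we have $k\le cN/s$.

We may assume that $\|\wh f\|_{L^1(S^c)}<\sqrt s\,\|h\|_2$. From
$$\|\wh f\|_1\ge\|\wh f-\wh h\|_1\ge\|\wh f\|_{L^1(S)}-\|\wh h\|_{L^1(S)}+\|\wh h\|_{L^1(S^c)}-\|\wh f\|_{L^1(S^c)}$$
we obtain
$$\|\wh h\|_1\le2\|\wh h\|_{L^1(S)}+2\|\wh f\|_{L^1(S^c)}\le4\sqrt s\,\|h\|_2.$$
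Thus $z=h/\|h\|_2$ satisfies $\|\wh z\|_1^2\le16s\le c_0N/k$. The set $E=\{|z|^2>1/t\}$ has at most $t$ points, and Theorem \ref{thm:sampling} gives
$$\|z\|_{L^2(M^c)}^2+\|z\|_{L^2(E)}^2\ge1-\sqrt p-\eta\ge\eta.$$
This proves \eqref{eq:general}.

\subsection{Proof of Theorem \ref{thm:lower}}

We may assume that $b\le N$. Fix $\lfloor N/b\rfloor$ disjoint intervals of length $b$. By Chernoff's inequality, with the stated probability at least $\frac12\lfloor N/b\rfloor p^b$ of them lie in $M$. On each of these, let $f$ take the successive values $\sin(\pi y/b)$, $0\le y<b$, and let $f=0$ elsewhere. Each interval contributes $b/2$ to $\|f\|_2^2$, so $\|f\|_2^2\ge Np^b/8$. Moreover,
$$\|f(\cdot+1)-f\|_2\le\sqrt2\,\pi b^{-1}\|f\|_2.$$
Represent frequencies by integers with $|\xi|\le N/2$, and let $S=\{|\xi|<s/2\}$. Since $|\chi(\xi)-1|\ge4|\xi|/N$, Cauchy--Schwarz and Plancherel give
$$\|\wh f\|_{L^1(S^c)}\le\Big(\sum_{|\xi|\ge s/2}\frac{N^2}{16\xi^2}\Big)^{\frac12}\|f(\cdot+1)-f\|_2\le\frac{CN}{b\sqrt s}\|f\|_2\le\frac C{A'}\sqrt s\,\|f\|_2.$$
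It remains to take $A'=\max\{2,CA\}$.

\subsection{Proof of Theorem \ref{thm:sampling}}

We assume that $\eta\le\frac1{20}$ and prove the bound $\sqrt p+15\eta$, which suffices. Put
$$K=N/t,\qquad\Lambda=\log K\le L,\qquad\sigma_j=(1-\eta)^jt^{-\frac12}.$$
The constant $K_0$ is chosen last, so $\Lambda$, $L$ and $t$ may be assumed as large as we wish. Let $J$ be the least integer with $\sigma_J^2\le\eta/N$. Then $J\le C\Lambda$. The level sets of $z$ are
$$E_j=\{x:\sigma_j<|z(x)|\le\sigma_{j-1}\},\qquad1\le j\le J.$$
We also fix a parameter $\kappa\in[1,\Lambda^2]$, which will be a large multiple of $k$.

\subsubsection{Containers and thin sets}

Let $\mathcal G_n$ be the set of functions on $\Z_N$ that are bounded by $t^{-1/2}$, take values in the grid $K^{-1}N^{-1/2}(\Z+i\Z)$, and are nonzero at no more than $n$ points. Fix a smooth radial function $\varphi:\CC\to[0,1]$ with $\varphi(y)=0$ for $|y|\le\frac13$ and $\varphi(y)=1$ for $|y|\ge\frac23$.

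A \emph{weight of complexity $n$} is a function $W=\varphi(2^l\,\wt b\,)$, where $b\in\mathcal G_n$ and $l$ is an integer with $|l|\le N$. Its \emph{kernel} is
$$w=\Big(W-\int W\,d\mu\Big)^\sharp.$$
Convolution with $w$ is a self-adjoint contraction on $L^2$. A \emph{container of complexity $n$} is a set
$$\Gamma=\{x:|w*b'(x)|\ge\theta\},$$
where $w$ is such a kernel, $b'\in\mathcal G_n$ and $\theta>0$.

Let $n_0=\lceil N/K^2\rceil$ and $n\ge n_0$. The number of subsets of $\Z_N$ with at most $n$ points is at most $K^{2n}(1+K^{-2})^N\le K^{2n}e^n$, and each value of a function in $\mathcal G_n$ has at most $K^4$ possibilities. Varying $l$ and $\theta$ contributes a factor of at most $(2N+1)(N+1)$, and $\log N\le2\Lambda+n$. Hence
\begin{equation}\label{eq:count}
\#\{\text{containers of complexity }n\}\le e^{C\Lambda n}\qquad(n\ge n_0).
\end{equation}

We call a set $T$ \emph{thin} if, for every $n\ge n_0$ and every container $\Gamma$ of complexity $n$,
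\begin{equation}\label{eq:thin}
|T\cap\Gamma|\le\Lambda^{-12}|\Gamma|+\kappa n.
\end{equation}
The next three lemmas show that thin sets carry little of the energy of $z$. They do not involve $M$.

The first lemma builds a weight that detects the large values of $\wt u$. Sampling noise makes the mean of this weight comparatively large. The point is that the noise has almost no effect on its other Fourier coefficients.

\begin{lemma}\label{lem:weight}
Let $\Lambda^{-2}\le m\le2$, let $\Lambda^{-1}\le\beta\le10^{-3}$, and put $\lambda=\sqrt{\kappa m}/\beta$. Let $u\in\mathcal G_N$ satisfy $\|u\|_2^2\le m$, and let $\nu$ be a finite positive measure on $\Z_N$. There is a weight $W$ of complexity at most $20\beta|\supp u|/\kappa$, with kernel $w$, such that
$$\int W\,d\mu\le90\beta,\qquad\int W\,d\nu\ge\tfrac12\,\nu\{|\wt u|>\lambda\},\qquad\|w\|_\infty\le C_1\beta^2/\kappa,$$
where $C_1\ge1$ is an absolute constant.
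\end{lemma}

\begin{proof}
Put $\rho=m/\lambda^2=\beta^2/\kappa\ge L^{-4}$. Choose $\gamma\in[\beta/\kappa,2\beta/\kappa)$ so that $\gamma\lambda$ is an integer power of $2$. Then $\sqrt{m/\kappa}\le\gamma\lambda<2\sqrt{m/\kappa}$, and $\alpha=u/(\gamma\lambda)$ satisfies
\begin{equation}\label{eq:alpha}
\gamma\|\alpha\|_2^2\le\beta,\qquad\|\alpha\|_2^2\le\kappa\le L^2,\qquad\|\alpha\|_\infty^2\le\frac\kappa{mt}\le L^{-16}.
\end{equation}
Let $X$ contain each point of $\supp u$ independently with probability $\gamma$, and set
$$Y(\xi)=\sum_{x\in X}\alpha(x)\chi(-x\xi),\qquad W=\varphi(Y).$$
Then $W$ is a weight of complexity $|X|$. Also $\E Y(\xi)=\wt u(\xi)/\lambda$ and $\Var Y(\xi)\le\beta$.

Since $W\le9|Y|^2$, we have $\E\int W\,d\mu\le9\gamma\|\alpha\|_2^2\le9\beta$. If $|\wt u(\xi)|>\lambda$, Chebyshev's inequality gives $\E(1-W(\xi))\le9\beta$. We apply Markov's inequality to $|X|$, to $\int W\,d\mu$ and to $\int_{|\wt u|>\lambda}(1-W)\,d\nu$. It shows that the complexity bound and the first two conclusions hold with probability at least $1-\frac1{10}-\frac1{10}-18\beta>\frac12$. It remains to prove that the third conclusion holds with probability close to $1$.

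We first estimate $\E W$. Let $G$ be a centered, rotation invariant complex Gaussian variable with variance $\gamma(1-\gamma)\|\alpha\|_2^2$, and let $\psi(y)=\E\varphi(y+G)$. Replace the summands of $Y(\xi)-\E Y(\xi)$, one at a time, by Gaussian vectors in $\mathbb R^2$ with the same covariances, as in Lindeberg's method. By Taylor's formula, this changes $\E\varphi(Y(\xi))$ by at most
$$C\gamma\sum_x|\alpha(x)|^3\le CL^{-8}.$$
The covariance matrix of the resulting Gaussian vector differs from that of $G$ by $O(|\zeta(\xi)|)$, where
$$\zeta(\xi)=\gamma(1-\gamma)\sum_x\alpha(x)^2\chi(-2x\xi).$$
Since $\varphi$ has bounded second derivatives, interpolating between the two Gaussian vectors gives
$$|\E W(\xi)-\psi(\wt u(\xi)/\lambda)|\le CL^{-8}+C|\zeta(\xi)|.$$
The map $\xi\mapsto2\xi$ is at most two-to-one, so Plancherel and \eqref{eq:alpha} give $\int|\zeta|\,d\mu\le2L^{-7}$. The function $\psi$ is even and has bounded second derivatives, so $|\psi(y)-\psi(0)|\le C|y|^2$. Therefore
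$$\int|\E W-\psi(0)|\,d\mu\le C\lambda^{-2}\|u\|_2^2+CL^{-7}\le C\rho,$$
and consequently $|\E W^\sharp(x)|\le C\rho$ for every $x\ne0$.

We next estimate the fluctuations. Adding a point $y$ to $X$, or deleting it, changes $W^\sharp(x)$ by at most
$$|\alpha(y)|\Big(\big|\big((\partial\varphi)(Y)\big)^\sharp(x-y)\big|+\big|\big((\bar\partial\varphi)(Y)\big)^\sharp(x+y)\big|\Big)+C|\alpha(y)|^2.$$
By Plancherel, for every $X$, the sum over $y$ of the squares of these changes is at most
$$C\|\alpha\|_\infty^2(1+\|\alpha\|_2^2)\le CL^{-14}.$$
We use the following consequence of \cite[Theorem 6.7]{BLM13}. If $F$ is a real function of independent bits, and at every point the squares of the changes caused by flipping one bit sum to at most $V$, then $\Pr(|F-\E F|>r)\le2e^{-r^2/(2V)}$. Applied to the real and imaginary parts, this gives
$$\Pr\Big(\max_x|W^\sharp(x)-\E W^\sharp(x)|>L^{-4}\Big)\le4N\exp(-L^6/C).$$
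Finally, $w(0)=0$ and $w(x)=W^\sharp(x)$ for $x\ne0$. The lemma follows.
\end{proof}

Let $T_1,\dots,T_J$ be disjoint thin sets. We call $v\in\mathcal G_N$ \emph{admissible} if it is supported in their union and, for each $j$, its nonzero values on $T_j$ have modulus in $[\sigma_j/2,2\sigma_j]$.

\begin{lemma}\label{lem:cross}
Let $\Lambda^{-2}\le m\le2$ and $\beta\ge\Lambda^{-1}$. Let $u,v$ be admissible, with $\|u\|_2^2\le m$ and $\|v\|_2^2\le m$. Suppose that, for some $j_0$, $u$ is supported in $\bigcup_{j\le j_0}T_j$ and $v$ is supported in $\bigcup_{j\ge j_0}T_j$. Then
$$\int_{|\wt u|>\sqrt{\kappa m}/\beta}|\wt v|^2\,d\mu\le C\beta^{\frac12}m.$$
\end{lemma}

\begin{proof}
We may assume that $\beta\le10^{-3}$. Take $W$ and $w$ from Lemma \ref{lem:weight}, with $d\nu=|\wt v|^2d\mu$. The integral in question is at most
\begin{equation}\label{eq:form}
2\int W|\wt v|^2\,d\mu\le180\beta m+2|\langle w*v,v\rangle|.
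\end{equation}
Since $|\supp u|\le4m/\sigma_{j_0}^2$, the weight $W$ has some complexity $n_1\ge n_0$ with
\begin{equation}\label{eq:n1}
\kappa n_1\sigma_{j_0}^2\le80\beta m+\kappa n_0/t\le81\beta m.
\end{equation}
Here we used $\kappa n_0/t\le\Lambda^2(K^{-1}+t^{-1})\le\Lambda^{-3}$.

Write $v_j=v1_{T_j}$ and $m_j=\|v_j\|_2^2$. Fix $j_0\le i\le j\le J$, and put
$$q=\sigma_j/\sigma_i,\qquad\theta=(\beta^2q)^{\frac13}+\Lambda^{-2},\qquad H=\{x\in\supp v_j:|w*v_i(x)|\ge\theta\sigma_j\}.$$
Summing separately off $H$ and on $H$, we find that
\begin{equation}\label{eq:pair}
|\langle w*v_i,v_j\rangle|\le2\theta m_j+2\sqrt{m_i\,\sigma_j^2|H|}.
\end{equation}

To bound $|H|$, we place a fixed proportion of $H$ in a container. Let $X$ contain each point of $\supp v_i$ independently with probability
$$\gamma=\min\Big\{1,\ \frac{2C_1\beta^2}{\kappa\theta q}\Big\}\ge\Lambda^{-4}.$$
Put $F=\gamma^{-1}w*(v_i1_X)$ and $\Gamma=\{|F|\ge\theta\sigma_j/2\}$. Then $\Gamma$ is a container of complexity $n_1+|X|$.

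We claim that $\Pr(x\in\Gamma)\ge1/C$ for every $x\in H$. This is clear if $\gamma=1$. Otherwise $F(x)$ is a sum of independent Bernoulli variables with coefficients of modulus at most $2\sigma_i\|w\|_\infty/\gamma\le\theta\sigma_j$. Hence
$$\E|F(x)-\E F(x)|^4\le3(\Var F(x))^2+(\theta\sigma_j)^2\Var F(x).$$
Since $|\E F(x)|\ge\theta\sigma_j$, it follows that $\E|F(x)|^4\le C(\E|F(x)|^2)^2$. The Paley--Zygmund inequality proves the claim.

We also have
$$\E|X|\le\frac{4\gamma m_i}{\sigma_i^2},\qquad\E|\Gamma|\le\frac{4\E\|F\|_2^2}{\theta^2\sigma_j^2}\le\frac{4m_i}{\gamma\theta^2\sigma_j^2}\le\frac{4\Lambda^8m_i}{\sigma_j^2}.$$
Because $H\subset T_j$, taking expectations in \eqref{eq:thin} gives
$$\sigma_j^2|H|\le C\big(\Lambda^{-4}m_i+\kappa\gamma q^2m_i+\kappa n_1\sigma_j^2\big)\le C\theta^2m_i+C\beta m\,\frac{\sigma_j^2}{\sigma_{j_0}^2}.$$
In the last step we used \eqref{eq:n1} and $\kappa\gamma q^2\le2C_1\beta^2q/\theta\le2C_1\theta^2$. Now \eqref{eq:pair} becomes
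$$|\langle w*v_i,v_j\rangle|\le C\big(\beta^{\frac23}(1-\eta)^{\frac{j-i}3}+\Lambda^{-2}\big)(m_i+m_j)+C\beta^{\frac12}m(1-\eta)^{j-j_0}.$$
We sum over $j_0\le i\le j\le J$ and use self-adjointness for the remaining pairs. The result is
$$|\langle w*v,v\rangle|\le C\big(\beta^{\frac23}+J\Lambda^{-2}+\beta^{\frac12}\big)m\le C\beta^{\frac12}m.$$
Together with \eqref{eq:form}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:thin}
There is $c_1>0$, depending only on $\eta$, with the following property. Suppose that $\|z\|_2\le1$ and $\|\wt z\|_{L^1(\mu)}^2\le c_1/\kappa$. If $T_j\subset E_j$ is thin for each $j$, and $T=\bigcup_jT_j$, then $\|z\|_{L^2(T)}^2\le\eta$.
\end{lemma}

\begin{proof}
Round the real and imaginary parts of $z1_T$ towards zero to the grid. Since $\sigma_J\ge\frac12\sqrt{\eta/N}$, this gives an admissible function $h$ with $\|h\|_2\le1$ and $\|h-z1_T\|_2\le2/K$.

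List the support of $h$ with the points of $T_1$ first, then those of $T_2$, and so on. Attach to each point the sum of $|h|^2$ up to and including that point. A \emph{block of depth $d$} is the set of points whose sums lie in one of the $2^d$ intervals $((l-1)2^{-d},l2^{-d}]$. Define $D$ by $2^D\le\Lambda^2<2^{D+1}$. If $I$ is a block of depth $d\le D$, then $h_I=h1_I$ satisfies
$$\|h_I\|_2^2\le2^{-d}+t^{-1}\le2^{1-d}.$$

Let $A\le\sqrt\Lambda$ be a large constant. For $0\le d\le D$, put
$$\lambda_d=A\sqrt\kappa\,2^{-d/4},\qquad r_d=\lambda_d+\dots+\lambda_D,\qquad Q_d=\sum_{I\text{ of depth }d}\int\big(|\wt{h_I}|-r_d\big)_+^2\,d\mu.$$
Lemma \ref{lem:cross} is available at the threshold $\lambda_d$, with $m=2^{1-d}$ and
$$\beta=\beta_d=\sqrt2\,A^{-1}2^{-d/4}\ge\Lambda^{-1}.$$

For nonnegative numbers $y_1,y_2,\lambda,r$ we have
\begin{equation}\label{eq:elem}
(y_1+y_2-\lambda-r)_+^2\le(y_1-r)_+^2+(y_2-r)_+^2+3y_1y_2\,1_{y_1>\lambda}.
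\end{equation}
This is clear if $y_1\le\lambda$. Otherwise, bound the left side by $((\max y_i-r)_++\min y_i)^2$ and expand.

A block of depth $d<D$ is the union of two consecutive blocks $I_1,I_2$ of depth $d+1$. The pair $u=h_{I_1}$, $v=h_{I_2}$ satisfies the hypotheses of Lemma \ref{lem:cross}. By \eqref{eq:elem} and Cauchy--Schwarz,
$$Q_d\le Q_{d+1}+3\cdot2^d\big(2^{1-d}\cdot C\beta_d^{\frac12}2^{1-d}\big)^{\frac12}\le Q_{d+1}+C\beta_d^{\frac14}.$$
At depth $D$, at most $J$ blocks meet more than one of the sets $T_j$. To each of the other blocks we apply Lemma \ref{lem:cross} with $u=v=h_I$. This gives $Q_D\le J2^{1-D}+C\beta_D^{1/2}$. Summing the geometric series, we conclude that
$$Q_0\le CA^{-\frac14}+C\Lambda^{-1},\qquad r_0\le7A\sqrt\kappa.$$
Therefore
$$\|z\|_{L^2(T)}^2\le\frac2K+\int|\wt h||\wt z|\,d\mu\le\frac2K+r_0\|\wt z\|_{L^1(\mu)}+Q_0^{\frac12}\le7A\sqrt{c_1}+CA^{-\frac18}+C\Lambda^{-\frac12}.$$
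Choose $A$ large, and then $c_1$ small.
\end{proof}

\subsubsection{Removing the thin part}

Set $\kappa=Rk$ and $a=\sqrt{c/k}$, where $R\ge1$ is a large constant and $c\le\min\{c_1/R,\eta\}$ is a small one. Since $\tau\ge\log(1/p_0)$, we have $\kappa\le\Lambda^2$ when $K_0$ is large. Let $z$ be as in the theorem, so that $\|\wt z\|_{L^1(\mu)}\le a$.

For each $j$, start with the set $E_j$. As long as the current set violates \eqref{eq:thin} for some pair $(\Gamma,n)$, record the pair and delete the points of $\Gamma$ from the set. The process ends with a thin set $T_j\subset E_j$. Counting the deleted points shows that the pairs recorded at level $j$ satisfy
\begin{equation}\label{eq:budget}
\sum|\Gamma|\le\Lambda^{12}|E_j|,\qquad\sum n\le|E_j|/\kappa.
\end{equation}
Let $P_j$ be the union of the containers recorded at levels $1,\dots,j$, and let $e_j=|E_1|+\dots+|E_j|$. Then
\begin{equation}\label{eq:P}
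E_i\setminus T_i\subset P_j\quad(i\le j),\qquad|P_j|\le\Lambda^{12}e_j,\qquad\sum_j\sigma_j^2e_j\le C.
\end{equation}
By Lemma \ref{lem:thin}, the set $T=\bigcup_j T_j$ satisfies $\|z\|_{L^2(T)}^2\le\eta$.

\subsubsection{Describing the level sets inside the containers}

The next lemma is the greedy construction of \cite[Section 2.2]{BIK26a}, adapted to a prescribed order of visits. Its proof is recalled in the Appendix.

\begin{lemma}\label{lem:greedy}
Suppose that in round $j=1,2,\dots$ we visit the points of a set $P_j\subset\Z_N$ in increasing order. At each visit we make a guess and then receive a label in $\{0,\pm1,\pm i\}$. There is a guessing rule, depending only on the current point and round and on the earlier visits and labels, with the following property. For every $z$, the labels can be chosen so that:
\begin{enumerate}
\item if $x$ receives the label $0$ in round $j$, the guess is within $\eta\sigma_j$ of $z(x)$;
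\item the numbers $d_j$ of nonzero labels in round $j$ satisfy $\sum_jd_j\sigma_j^2\le12\eta^{-2}\|\wt z\|_{L^{4/3}(\mu)}^2$.
\end{enumerate}
\end{lemma}

Apply this to our sets $P_1,\dots,P_J$. By H\"older's inequality, $\|\wt z\|_{L^{4/3}(\mu)}^2\le a$, so
\begin{equation}\label{eq:mistakes}
\sum_jd_j\sigma_j^2\le Ca.
\end{equation}
Let $V_j$ consist of those points of $P_j$ which, in round $j$, have a nonzero label or a guess of modulus at least $(1-\eta)\sigma_j$. Then
\begin{equation}\label{eq:V}
E_i\setminus T_i\subset V_j\quad(i\le j),\qquad|V_j|\le d_j+\big|\{|z|\ge(1-2\eta)\sigma_j\}\big|.
\end{equation}

We measure the cost of describing $V_j$ by means of a random experiment that involves neither $z$ nor $M$. Put $\varpi=a\Lambda^{-12}$, and proceed as follows.
\begin{itemize}
\item Choose $j\ge1$ with probability $2^{-j}$.
\item Generate $j$ lists of containers. To generate a list, stop with probability $\frac12$. Otherwise choose $n\ge n_0$ with probability $2^{n_0-n-1}$, append a uniformly chosen container of complexity $n$, and repeat. Let $P_i$ be the union of the containers in the first $i$ lists.
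\item Run the guessing rule for $j$ rounds with independent labels, giving each of the four nonzero labels probability $\varpi/(1+4\varpi)$. Output the resulting set $V_j$.
\end{itemize}
For $V\subset\Z_N$, let $e^{-\ell(V)}$ be the probability that the output is $V$. Then $\sum_Ve^{-\ell(V)}=1$.

By \eqref{eq:count} and \eqref{eq:budget}, the sets $V_j$ associated with $z$ satisfy
$$\ell(V_j)\le Cj+\frac{C\Lambda}\kappa e_j+\sum_{i\le j}\Big(d_i\log\frac1\varpi+4\varpi|P_i|\Big).$$
Multiply by $\sigma_j^2$ and sum. Using $\sum_{j\ge i}\sigma_j^2\le C\sigma_i^2$, \eqref{eq:P} and \eqref{eq:mistakes}, we get
$$\sum_j\sigma_j^2\,\ell(V_j)\le C\Big(\frac1t+\frac\Lambda\kappa+a\log\frac1\varpi+a\Big).$$
Now $\Lambda\le k\tau\le a^{-2}\tau$. Hence $\Lambda/\kappa\le\tau/R$ and $\log(1/\varpi)\le25\log(1/a)+12\tau$. Since $\tau$ is bounded below,
\begin{equation}\label{eq:cost}
\frac1\tau\sum_j\sigma_j^2\,\ell(V_j)\le C\Big(\frac1t+\frac1R+a\log\frac ea\Big).
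\end{equation}

\subsubsection{The union bound}

This is the only step that uses $M$. For a fixed set $V$, expanding the product and using the spread condition gives
$$\E\,e^{\frac\tau2|M\cap V|}=\E\prod_{x\in V}\big(1+(p^{-\frac12}-1)1_M(x)\big)\le(1+\sqrt p-p)^{|V|}\le e^{\frac\tau2\sqrt p\,|V|}.$$
By Markov's inequality and $\sum_Ve^{-\ell(V)}=1$, with probability at least $1-p^{\eta t}$ we have
\begin{equation}\label{eq:event}
|M\cap V|\le\sqrt p\,|V|+\frac{2\ell(V)}\tau+2\eta t\qquad\text{for all }V\subset\Z_N.
\end{equation}
This event does not depend on $z$. Assume that it occurs.

Let $\omega_j=\sigma_{j-1}^2-\sigma_j^2\le\sigma_j^2$. For $x\in E_i$ we have $|z(x)|^2\le\sigma_J^2+\sum_{j=i}^J\omega_j$. So \eqref{eq:V} gives
$$\sum_{x\in M,\ |z(x)|\le\sigma_0}|z(x)|^2\le\|z\|_{L^2(T)}^2+N\sigma_J^2+\sum_j\omega_j|M\cap V_j|\le2\eta+\sum_j\omega_j|M\cap V_j|.$$
By telescoping, $\sum_j\omega_j\le1/t$ and
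$$\sum_j\omega_j\big|\{|z|\ge(1-2\eta)\sigma_j\}\big|\le\frac{\|z\|_2^2}{(1-\eta)^2(1-2\eta)^2}\le1+10\eta.$$
Combining these bounds with \eqref{eq:mistakes}--\eqref{eq:event}, we arrive at
$$\sum_{x\in M,\ |z(x)|^2\le1/t}|z(x)|^2\le\sqrt p+14\eta+C\Big(\frac1t+\frac1R+a\log\frac ea\Big).$$
Here $C$ depends only on $\eta$ and $p_0$, and $a\le\sqrt c$. Choose $R$ large, then $c$ small, and then $K_0$ large. The last term is then at most $\eta$, which proves Theorem \ref{thm:sampling}.

\subsection{Proof of Theorem \ref{thm:crest}}

Apply Theorem \ref{thm:sampling} with $\eta=\frac12(1-\sqrt{p_0})$ to every $t=2^iL^{20}\le N/K_0$, $i\ge0$. The failure probabilities sum to $o_N(1)$. Normalize $\|h\|_2=1$, and take the largest of these $t$ for which $\|h\|_\infty^2\le1/t$. Then $N/t\le2\max\{K_0,\operatorname{cr}(h)^2\}$.

Since $h$ is supported in $M$, the sum in Theorem \ref{thm:sampling} equals $1$ for $z=h$, and this exceeds $\sqrt p+\eta$. Hence $\|\wh h\|_1^2>cN/k$, which gives \eqref{eq:crest}.

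\subsection{Proof of Theorem \ref{thm:example}}

Let $n=N/s$. With probability $1-(1-p^n)^s\ge1-\exp(-sp^n)$, the set $M$ contains an entire residue class $x_0+s\Z_N$.

We use Spencer's theorem (\cite{Spencer85}) in the rounding form given by \cite{LSV86}. It states that if $A$ is a real $2s\times s$ matrix with entries in $[-1,1]$ and $y\in[0,1]^s$, then $\|A(y'-y)\|_\infty\le C\sqrt s$ for some $y'\in\{0,1\}^s$. Take $y=(\frac13,\dots,\frac13)$ and $a_j=1-3y_j'$, and let $A$ consist of the real and imaginary parts of the matrix $(e^{2\pi ijx/s})$. We obtain coefficients $a_j\in\{1,-2\}$ for which
$$f(x)=s^{-\frac12}\sum_{j=0}^{s-1}a_j\,\chi\big((x-x_0)nj\big)$$
satisfies $\|f\|_\infty\le C$. Evaluating at $x_0$ shows that $s/3+O(\sqrt s)$ of the $a_j$ equal $-2$.

The function $u=f-\sqrt s\,1_{x_0+s\Z_N}$ agrees with $f$ on $M^c$, and it has the same form as $f$ with coefficients $a_j-1$. Hence
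$$\|\wh f\|_1=\sqrt n\,\big(\tfrac43s+O(\sqrt s)\big),\qquad\|\wh g\|_1\le\|\wh u\|_1=\sqrt n\,\big(s+O(\sqrt s)\big).$$
With $S=\supp\wh f$ and $s$ large, it follows that
$$\|f-g\|_2\ge s^{-\frac12}\|\wh f-\wh g\|_{L^1(S)}\ge s^{-\frac12}\big(\|\wh f\|_1-\|\wh g\|_1\big)\ge\tfrac14\sqrt N.$$

\section{Appendix: Proof of Lemma \ref{lem:greedy}}

The argument in this section is due to Burstein, Iosevich and Krause (\cite{BIK26a}).

\begin{proof}
For $Y:\Z_N\to\CC$, let $G(Y)=|Y|^2Y/\|Y\|_{L^4(\mu)}^2$, with $G(0)=0$. The smoothness inequality for $L^4$ (see \cite[Lemma 2.2]{BIK26a}) states that
$$\tfrac12\|Y+U\|_{L^4(\mu)}^2\le\tfrac12\|Y\|_{L^4(\mu)}^2+\operatorname{Re}\int G(Y)\overline U\,d\mu+\tfrac32\|U\|_{L^4(\mu)}^2.$$
The rule maintains a function $Y$, which is initially $0$. On visiting $x$ in round $j$, it guesses $G(Y)^\sharp(x)$. On receiving the label $\omega$, it adds $\frac16\eta\sigma_j\,\omega\,\chi(-x\xi)$ to $Y(\xi)$.

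Given $z$, use the label $0$ if the guess is within $\eta\sigma_j$ of $z(x)$. Otherwise choose $\omega\in\{\pm1,\pm i\}$ with
$$\operatorname{Re}\big(\overline\omega\,(z(x)-G(Y)^\sharp(x))\big)\ge\tfrac12\eta\sigma_j.$$
In the second case, the potential
$$\tfrac12\|Y\|_{L^4(\mu)}^2-\operatorname{Re}\int\wt z\,\overline Y\,d\mu$$
decreases by at least $(\frac1{12}-\frac1{24})\eta^2\sigma_j^2$. The potential starts at $0$, and by H\"older's inequality it never falls below $-\frac12\|\wt z\|_{L^{4/3}(\mu)}^2$. Adding up the decrements proves the lemma.
\end{proof}

\end{document}
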